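# Leave-One-Out Likelihood with a Bandwidth for Each Data Point: Data-Copying and Universal Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a kernel density estimate with separately fitted bandwidths is consistent. Maximizing the leave-one-out likelihood over one bandwidth per data point has been proposed as a way to train a generative model that does not copy its training data. We prove that this estimator is inconsistent for every density, in every dimension, and that it copies its training data at a rate bounded away from zero. We then characterize a repair. Suppose that $m_n$ kernels are used and that each bandwidth is at least the distance from its center to the $k_n$-th nearest neighbor. The estimator is consistent for every density if and only if $k_n\to\infty$, $k_n/n\to0$ and $\liminf m_n/n>0$. No tail or smoothness condition is needed, even for the Gaussian kernel. The same characterization holds for maximum likelihood in isotropic mixtures with free centers.

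## 1. Introduction

In density estimation, a sample $X_1,\dots,X_n$ from an unknown density $f$ is used to build a density $q$, from which probabilities can be computed or new data drawn. A kernel estimate does this by spreading the mass of each observation over a neighborhood, whose size is set by a bandwidth. Ordinary likelihood cannot select the bandwidth, because it diverges as the kernels shrink onto the data. The standard remedy is to score each observation using only the kernels of the other observations (Habbema et al., 1974; Duin, 1976).

For a single bandwidth, the behavior of this leave-one-out likelihood depends on the tails of $f$. Chow et al. (1983) proved consistency for bounded, compactly supported densities on the line. Schuster and Gregory (1981) showed that consistency can fail for exponential tails, since a few isolated points force every kernel to be wide. Broniatowski et al. (1989) showed, under regularity conditions, that consistency is equivalent to stability of the sample extremes.

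It is therefore natural to give each kernel its own bandwidth. Breiman et al. (1977) prescribed the bandwidths through nearest neighbor distances, and Devroye (1985) proved $L^1$ consistency for an estimate of that kind. Barnard (2010) and van der Walt and Barnard (2017) instead fitted the individual bandwidths by leave-one-out likelihood. Bölat et al. (2023) added fitted weights and proposed the method as a safeguard against data-copying. They proved that, for a fixed sample, the objective is bounded and no bandwidth collapses to zero.

Those guarantees leave open whether the fitted density approaches $f$, and we know of no theorem that decides this for any density. The negative result of Devroye and Lugosi (2000) concerns optimal tuning of location-dependent bandwidths, not consistency. Results on likelihood over mixture sieves (Geman and Hwang, 1982; Genovese and Wasserman, 2000) concern more restricted models and impose conditions on $f$.

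This paper settles the question, with three contributions.

- The estimator with $n$ fitted bandwidths is inconsistent for **every** density. It also copies its training data in the sense of Bhattacharjee et al. (2023). The lower bounds do not depend on the density.
- Bounding each bandwidth below by a $k_n$-nearest neighbor distance gives strong consistency for **every** density, provided $k_n\to\infty$, however slowly, and $k_n/n\to0$.
- Reducing the number of kernels is not an alternative repair. With $o(n)$ kernels the estimator fails for some density, whatever $k_n$ is.

The remaining sections are arranged as follows.

- Sections 2 and 3 define consistency, data-copying and the estimators.
- Section 4 states the results, and Section 5 discusses their scope.
- Appendix A develops the tools, and Appendix B proves the results.

## 2. Background

Let $X_1,X_2,\dots$ be independent with law $\mu$ and density $f$ on $\mathbb R^d$, $d\ge1$. An estimator $q_n$ is *weakly consistent* for $f$ if $\|q_n-f\|_1\to0$ in probability. It is *strongly consistent* if the convergence holds with probability one. Consistency is *universal* when it holds for every $f$.

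Data-copying (Meehan et al., 2020) is the placement of excess mass near training points. We use the formalization of Bhattacharjee et al. (2023).

**Definition 1.** Let $\lambda>1$ and $\gamma>0$. A point is a $(\lambda,\gamma)$-copy for a density $q$ if it lies in a ball $B$, centered at a sample point, with $\mu(B)\le\gamma$ and $\int_Bq\ge\lambda\mu(B)$. The copy rate $\mathrm{cr}(q;\lambda,\gamma)$ is the probability that a draw from $q$ is such a copy.

The kernel $K$ is any continuous probability density on $\mathbb R^d$ that is a nonincreasing function of $\|x\|$. The Gaussian, Student and Epanechnikov kernels are examples. We write $K_\sigma(x)=\sigma^{-d}K(x/\sigma)$.

## 3. Likelihood Estimators with Individual Bandwidths

Fix deterministic integers $2\le m=m_n\le n$ and $0\le k=k_n<n$. We consider the densities
$$q_\theta(x)=\sum_{j=1}^m\pi_jK_{\sigma_j}(x-c_j),\qquad \theta=(\pi_j,c_j,\sigma_j)_{j\le m},\quad\sigma_j>0.$$
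The weights $\pi_j$ are either all fixed at $1/m$ or free in the probability simplex. Every result below holds for both choices.

Let $r(x)$ be the radius of the smallest closed ball around $x$ that contains $k+1$ of the $n$ sample points. A parameter is *feasible* if
$$\sigma_j\ge r(c_j)\qquad\text{for all }j.\tag{1}$$
A constant factor in (1) can be absorbed into $K$.

### 3.1 Leave-one-out model

Here $c_j=X_j$, so $r(c_j)$ is the distance from $X_j$ to its $k$-th nearest neighbor. For $k=0$, condition (1) is vacuous. A pair $(i,j)$ is *counted* if $i\ne j$.

Put $a_{ij}=\pi_jK_{\sigma_j}(X_i-c_j)$ for counted pairs, and $a_{ij}=0$ otherwise. The score of $X_i$ and the objective are
$$v_i=\sum_{j=1}^ma_{ij},\qquad \mathcal L(\theta)=\frac1n\sum_{i=1}^n\log v_i .$$
With a Gaussian kernel, $m=n$ and $k=0$, the two choices of weights give the two estimators of Bölat et al. (2023).

### 3.2 Mixture model

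Here the centers are free, $k\ge1$, and all pairs are counted. Thus $\mathcal L$ is the ordinary average log-likelihood of an isotropic mixture with $m$ components.

### 3.3 Notation and assumptions

Let $V$ be the volume of the unit ball, and let $R_i=\min_{i'\ne i}\|X_i-X_{i'}\|$. Fix $\tau\in(0,1]$ such that $K(x)\ge K(0)/2$ for $\|x\|\le\tau$.

Monotonicity and integrability of $K$ give $\|x\|^dK(x)\le1/V$, and $\|x\|^dK(x)\to0$ at infinity. Hence
$$K_\sigma(z)\le C_0(\sigma+\|z\|)^{-d},\qquad C_0=2^d\max\{K(0),1/V\}.\tag{2}$$
Since $r$ is 1-Lipschitz, feasible parameters satisfy
$$\sigma_j+\|x-c_j\|\ge r(x)\qquad\text{for all }x\text{ and }j.\tag{3}$$
In both models,
$$\sigma_j+\|X_i-c_j\|\ge R_i\qquad\text{for counted pairs }(i,j).\tag{4}$$

By (2) and (4), the supremum of $\mathcal L$ over feasible parameters is almost surely bounded above. Large bandwidths show that it exceeds $-\infty$.

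Fix any sequence $\xi_n\to0$ of nonnegative numbers. Throughout, $q_n=q_\theta$, where $\theta$ is any measurably chosen feasible parameter with
$$\mathcal L(\theta)\ge\sup\mathcal L-\xi_n .\tag{5}$$
From now on, $\pi_j,c_j,\sigma_j,a_{ij}$ and $v_i>0$ refer to this fitted parameter.

## 4. Consistency of the Estimators

All statements in this section apply to both models.

### 4.1 Inconsistency and data-copying: bounded $k_n$

The first result says that a positive fraction of the sample receives a score exceeding the true density by a fixed factor.

**Proposition 2.** Fix $k_0\ge0$ and $\alpha\in(0,1]$. Suppose that $k_n\le k_0$ and $m_n\ge\alpha n$ for all $n$ in an infinite set $\mathcal N$. There are $\beta>0$ and $\lambda_1>1$, depending only on $K,d,k_0,\alpha$, such that for every $f$, with probability one,
$$\#\{i:v_i>\lambda_1f(X_i)\}\ge\beta n\qquad\text{for all large }n\in\mathcal N.$$

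Most of these high scores persist on balls of probability of order $1/n$. This yields the main negative result.

**Theorem 3.** Under the assumptions of Proposition 2, there are $c>0$ and $\lambda>1$, depending only on $K,d,k_0,\alpha$, with the following property. For every $f$, with probability one, for all large $n\in\mathcal N$, there are at least $cn$ disjoint balls $B$, centered at sample points, such that
$$\frac cn\le\mu(B)\le\frac1n,\qquad\int_Bq_n\ge\lambda\mu(B).$$
In particular,
$$\mathrm{cr}(q_n;\lambda,1/n)\ge c^2,\qquad\|q_n-f\|_1\ge(\lambda-1)c^2 .$$

The case $k_0=0$, $\alpha=1$ is the unconstrained leave-one-out estimator.

### 4.2 Necessary and sufficient conditions for universal consistency

**Theorem 4.** The following are equivalent.

- (a) $q_n$ is strongly consistent for every density.
- (b) $q_n$ is weakly consistent for every density.
- (c) $k_n\to\infty$, $\;k_n/n\to0$ and $\liminf m_n/n>0$.

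The theorem combines Theorem 3 with the next three propositions.

**Proposition 5.** Under condition (c), $\|q_n-f\|_1\to0$ with probability one, for every $f$.

The usual comparison of $\mathcal L(\theta)$ with the log-likelihood of $f$ is not available here. The entropy of $f$ need not exist, and a few observations can dominate either quantity. We instead compare $\theta$ with a random modification of itself. The modification protects the components on which exceptional observations depend and replaces a random subset of the others. Having linearly many components is what makes this protection affordable.

**Proposition 6.** If $k_n/n\not\to0$, then $q_n$ is not weakly consistent for some bounded, compactly supported density.

**Proposition 7.** If $k_n/n\to0$ and $\liminf m_n/n=0$, then $q_n$ is not weakly consistent for some density.

The density in Proposition 7 has tails that occupy more scales than there are components. The likelihood then leaves at most two components to describe the bulk of the distribution.

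## 5. Discussion

Removing each point from its own score keeps the likelihood bounded, but does not stop neighboring points from fitting each other. Constraint (1), with $k_n\to\infty$, removes this effect. The freedom left in the bandwidths then removes the sensitivity to tails that affects a single cross-validated bandwidth.

Convergence in $L^1$ also controls the expectations of all uniformly bounded losses at once. Under condition (c), a vicinal risk (Chapelle et al., 2000) computed from $q_n$ is therefore consistent for any data-dependent predictor with a bounded loss.

The results have limits. The constants $c$ and $\lambda-1$ that we obtain are small, and we have not shown that the copy rate stays positive for every $\lambda>1$. The theorems concern approximate global maximizers, so they do not describe local optima or early stopping of the EM algorithm. The densities in Proposition 7 have extremely heavy tails, so that result does not conflict with sieve theorems that assume tail conditions. Rates of convergence over smoothness classes are left for future work.

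## Appendix A. Oscillation and Random Replacement of Kernels

Besides the Lebesgue differentiation theorem and the Glivenko–Cantelli theorem for balls, we use four published facts.

- **(F1)** Suppose that changing one observation changes $Z_n=Z_n(X_1,\dots,X_n)$ by at most a fixed constant. Then $(Z_n-\mathbb EZ_n)/n\to0$ almost surely. This follows from the inequality of McDiarmid (1989) and the Borel–Cantelli lemma.
- **(F2)** The kernel estimate with bandwidth $h$ and the cubic histogram with side $h$, based on $n$ observations, have expected $L^1$ error tending to zero for every $f$ if $h\to0$ and $nh^d\to\infty$ (Devroye and Györfi, 1985, Chapter 3).
- **(F3)** In a finite configuration in $\mathbb R^d$, the number of points that have a given point as their unique nearest neighbor is bounded in terms of $d$. This is Stone's cone lemma (Devroye et al., 1996, Chapter 5).
- **(F4)** Weak convergence of finite measures implies uniform convergence of integrals over any uniformly bounded, equicontinuous family (Ranga Rao, 1962).

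### A.1 Oscillation of mixtures

For $0<\eta\le1/4$, define the radially nonincreasing function
$$\Omega_\eta(u)=\sup\{|K(u'+w)-K(u')|:\ \|u'\|\ge\|u\|,\ \|w\|\le\eta(1+\|u'\|)\},$$
and put $\omega(\eta)=\int\Omega_\eta$. By definition,
$$|K_\sigma(y-c)-K_\sigma(x-c)|\le\sigma^{-d}\,\Omega_\eta\Big(\frac{x-c}\sigma\Big)\quad\text{if }\|y-x\|\le\eta(\sigma+\|x-c\|).\tag{6}$$
For a mixture $q$ of total weight at most one, let $q^\eta$ be the same mixture with $K$ replaced by $\Omega_\eta$. Then $\int q^\eta\le\omega(\eta)$.

**Lemma 8.** As $\eta\to0$, both $\Omega_\eta(0)$ and $\omega(\eta)$ tend to zero. Moreover, the numbers
$$z_i=\sum_{j:\,(i,j)\text{ counted}}\pi_j\sigma_j^{-d}\,\Omega_\eta\Big(\frac{X_i-c_j}{\sigma_j}\Big)$$
satisfy $q_n\ge v_i-z_i$ on $B(X_i,\eta R_i)$, and
$$\sum_iR_i^dz_i\le\omega_1(\eta):=4^d\omega(\eta)/V+2^d\Omega_\eta(0).$$

*Proof.* In the definition of $\Omega_\eta$, both arguments of $K$ have norm at least $(3\|u'\|-1)_+/4$. This gives an integrable majorant of $\Omega_\eta$ that does not depend on $\eta$. Since $K$ is uniformly continuous and vanishes at infinity, it also gives $\Omega_\eta(0)\to0$. Dominated convergence yields $\omega(\eta)\to0$.

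The lower bound on $q_n$ follows from (4) and (6).

For the last bound, fix $j$. The open balls $B(X_i,R_i/2)$ are disjoint. If such a ball does not contain $c_j$, then it contains a ball of radius $R_i/4$ whose points are no farther from $c_j$ than $X_i$ is. By monotonicity, the terms $R_i^d\sigma_j^{-d}\Omega_\eta((X_i-c_j)/\sigma_j)$ for these $i$ sum to at most $4^d\omega(\eta)/V$.

At most one of the balls contains $c_j$. If the corresponding pair is counted, then $\sigma_j>R_i/2$ by (4), so its term is at most $2^d\Omega_\eta(0)$. Multiply by $\pi_j$ and sum over $j$. ∎

Fix $\eta_0$ with $\omega(\eta_0)\le1/4$. When $1/t$ is an even integer, let $f_t$ be the uniform density on the stripes $\{x\in[0,1)^d:\lfloor x_1/t\rfloor\text{ is even}\}$. Note that $f_t\le2$.

**Lemma 9.** Let $q$ be a mixture of total weight at most one. Suppose that each of its components satisfies $\sigma_j+\|x-c_j\|\ge t/\eta_0$ for all $x$ outside a set $E$ of volume at most $1/8$. Then $\|q-f_t\|_1\ge1/4$.

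*Proof.* Let $w=(t,0,\dots,0)$. By (6), $\int_{E^c}|q(x+w)-q(x)|\,dx\le1/4$. Since $f_t(x)f_t(x+w)=0$, the same integral for $f_t$ is at least $\int_{E^c}f_t\ge3/4$. The two integrals differ by at most $2\|q-f_t\|_1$. ∎

### A.2 Random replacement

The following is a version of the classical bound on the inverse moment of a binomial variable (Devroye et al., 1996, Appendix).

**Lemma 10.** Let $Z$ be a finite sum of independent variables $Y_j\in[0,b]$, where $b>0$, and let $y\ge0$. Then
$$(y+\mathbb EZ)\;\mathbb E\frac1{y+b+Z}\le1 .$$

*Proof.* With the convention $0/0=0$, independence gives
$$\mathbb E\frac{Y_j}{y+Z}\ge\mathbb E\frac{Y_j}{y+b+Z-Y_j}\ge\mathbb EY_j\;\mathbb E\frac1{y+b+Z}.$$
Sum over $j$ and add the inequality $\mathbb E[y/(y+Z)]\ge y\,\mathbb E[1/(y+b+Z)]$. ∎

Our models are not convex. The next lemma imitates a convex combination by choosing components at random, in the manner of Maurey's sampling argument (Pisier, 1981). It must also prevent any score from becoming very small.

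The lemma is deterministic. It applies to any realization with distinct points whose empirical measures are tight, and so to almost every realization.

**Lemma 11.** Let $n\to\infty$ along a set on which $m\ge\alpha n$ and $k/n\to0$. Fix $\delta\in(0,1/2]$, and let $\ell=\ell_n\in(0,1]$ satisfy $M:=(n\ell^d)^{1/(d+3)}\to\infty$. Suppose we are given:

- a set $N$ of sample indices that contains every $i$ with $\|X_i\|>M$;
- a set $P$ of at most $m/2$ components that contains the *required* ones, namely every $j$ with $\pi_j>M/m$ and, for each $i\in N$, one $j$ maximizing $a_{ij}$;
- for each $j\notin P$, a positive number $\tilde\sigma_j\ge r(X_j)$.

Put
$$g=\frac1m\sum_{j\notin P,\ \tilde\sigma_j\ge\ell}K_{\tilde\sigma_j}(\cdot-X_j),\qquad t_i=\frac{v_i}{(1-\delta)g(X_i)}\in(0,\infty].$$
Then there are numbers $e_i\ge0$ with $\frac1n\sum_ie_i\ge1-o(1)$ such that, for large $n$:

- (a) $e_i\le2/\delta^2$ if $i\in N$;
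- (b) $e_i\le v_i/(\delta v_i+(1-\delta)g(X_i))$ if $i\notin N$ and $\sigma_j+\|X_i-c_j\|\ge\ell$ for all $j\notin P$;
- (c) $e_i\le t_i$ if $i\notin N$;
- (d) $e_i\le mv_i/K_{\tilde\sigma_j}(X_i-X_j)+2\delta t_i$ if $i\notin N$, $j\notin P$, $j\ne i$ and $\tilde\sigma_j<\ell$.

*Proof.* We construct a random feasible parameter $\theta'$. Probabilities and expectations in this proof refer only to that construction. Note that $M\le n^{1/4}$, and put $\chi=1-1/M$.

*Construction.* Independently, each $j\notin P$ is treated in one of three ways.

- With probability $\chi\delta$ it is *retained* unchanged.
- With probability $\chi(1-\delta)$ it is *substituted*. It gets center $X_j$, bandwidth $\tilde\sigma_j$ and weight $1/m$.
- With probability $1/M$ it is put *in reserve*. It gets center $X_j$, bandwidth $\max\{2M/\tau,r(X_j)\}$ and weight $1/m$.

Components in $P$ keep their centers and bandwidths. Their weights are multiplied by $\delta$ if weights are free, and are unchanged otherwise. Finally, all weights are divided by their sum $W$.

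With fixed weights, $W=1$. With free weights, $\mathbb EW\le1+1/M$ and $\operatorname{Var}W\le M^2/m$. In both cases $W\le1+2M^{-1/2}$ with probability tending to one.

*The reserve.* By tightness, for large $n$ at least $m/3$ indices $j\notin P$ have $\|X_j\|\le M$. These satisfy $r(X_j)\le2M$, since $k<m/3$. With probability tending to one, at least $m/(4M)$ of them are put in reserve. Before normalization, they then contribute at least
$$\Big(\frac1{4M}-\frac1m\Big)\frac{K(0)}2\Big(\frac\tau{2M}\Big)^d$$
to the score of every $i\notin N$. For large $n$ this exceeds $2\varepsilon$, where
$$\varepsilon:=\frac{C_0M}{m\ell^d}\le\frac{C_0}{\alpha M^{d+2}} .$$

*Definition of $e_i$.* For $j\notin P$, let $Y_{ij}=a_{ij}$ if $j$ is retained. Let $Y_{ij}=K_{\tilde\sigma_j}(X_i-X_j)/m$ if $j$ is substituted and $j\ne i$. Let $Y_{ij}=0$ in all other cases. Put $A_i=\sum_{j\in P}a_{ij}$ and
$$w_i=2\varepsilon\mathbf 1_{i\notin N}+\delta A_i+\sum_{j\notin P}Y_{ij},\qquad e_i=\chi\,\mathbb E\frac{v_i}{w_i}.$$
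With probability tending to one, the scores of $\theta'$ satisfy $v_i'\ge w_i/(1+2M^{-1/2})$ for all $i$. The arithmetic–geometric mean inequality and (5) give
$$\frac1n\sum_i\frac{v_i}{v_i'}\ge e^{\mathcal L(\theta)-\mathcal L(\theta')}\ge e^{-\xi_n}.$$
Since the ratios $v_i/w_i$ are nonnegative, taking expectations yields $\frac1n\sum_ie_i\ge1-o(1)$.

*Bound (a).* Here $A_i\ge\max_ja_{ij}>0$. Let $Z$ be the sum of the retained contributions. Then $w_i\ge\delta(A_i+Z)$ and $v_i=A_i+\mathbb EZ/(\chi\delta)$. Lemma 10, with $y=0$ and $b=A_i$, gives
$$v_i\,\mathbb E\frac1{A_i+Z}\le1+\frac1{\chi\delta},$$
and (a) follows.

*Bound (b).* Discard the substituted contributions with $\tilde\sigma_j<\ell$, and let $Z$ be the sum of the remaining $Y_{ij}$. By (2), each of them is at most $\varepsilon$. The possible term $j=i$ in $g(X_i)$ is also at most $\varepsilon$. Hence
$$\varepsilon+\delta A_i+\mathbb EZ\ge\chi\big(\delta v_i+(1-\delta)g(X_i)\big).$$
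Apply Lemma 10 with $y=\varepsilon+\delta A_i$ and $b=\varepsilon$.

*Bound (c).* Argue as in (b), but also discard $A_i$ and all retained contributions.

*Bound (d).* If $j$ is substituted, then $w_i\ge K_{\tilde\sigma_j}(X_i-X_j)/m$. The complementary event has probability at most $\delta+1/M\le2\delta$. It is independent of the components used in (c), so that bound applies conditionally. ∎

## Appendix B. Proofs of the Results

### Proof of Proposition 2

Put $b=2\sqrt d/\tau$ and $\kappa=K(0)/(2b^d)$. Then
$$K_{bh}(z)\ge\kappa h^{-d}\qquad\text{if }\|z\|\le2\sqrt d\,h.\tag{7}$$
Integrating (7) shows that $\kappa\le1$.

Let $C_1=512/\kappa$, and fix an integer $s\ge\max\{k_0,3,8C_1/\alpha\}$. Let $\delta\le1/8$ be a small number to be chosen last. Set $\beta=\delta^3$ and $\lambda_1=1+\delta$, and assume $\beta\le\alpha/12$. All limits are taken along $\mathcal N$.

**Step 1: a fixed grid.** Partition $\mathbb R^d$ into cubes $Q$ of side $H\le1$. Put $f_Q=\mu(Q)/H^d$, and let $\bar f$ equal $f_Q$ on $Q$. A cube is *adjacent* to $x$ if it equals or touches the cube containing $x$.

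We use the Lebesgue differentiation theorem and the $L^1$ convergence of $\bar f$ and $f*K_{bH}$ to $f$ as $H\to0$. They allow us to fix $H$ and a bounded Borel set $G$ such that
$$\|f-\bar f\|_1\le1/8,\qquad\mu(G)>1-\beta,\qquad\inf_Gf>0,$$
and, for every $x\in G$,
$$(f*K_{bH})(x)\ge(1-\beta)f(x),\qquad f_Q\ge f(x)/2\ \text{ for all }Q\text{ adjacent to }x.\tag{8}$$

Let $\mathcal Q$ be the finite family of cubes adjacent to points of $G$. Let $m_Q$ be the number of indices $j\le m$ with $X_j\in Q$. Almost surely, for large $n$, fewer than $\beta n$ sample points lie outside $G$. In addition, each $Q\in\mathcal Q$ satisfies $m_Q\ge m\mu(Q)/2>k$ and contains at most $2m_Q/\alpha$ sample points.

**Step 2: chance clusters.** Split each $Q\in\mathcal Q$ dyadically into equal cubic cells. Choose their size so that the nominal mass $f_Q\cdot\mathrm{vol}(\text{cell})$ lies between $2^{-d}\kappa/(32n)$ and $\kappa/(32n)$.

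Cells whose true mass is less than half their nominal mass have total nominal mass at most $2\|f-\bar f\|_1\le1/4$. The other cells have total nominal mass at least $1/2$. Hence at least $n$ cells have true mass at least $2^{-d}\kappa/(64n)$.

By the Poisson limit of the binomial law, for large $n$ each such cell contains at least $s+1$ of $X_1,\dots,X_m$ with probability at least $2p$. Here $p>0$ depends only on $K,d,s,\alpha$. By (F1), almost surely at least $pn$ cells do so for large $n$.

Choose $\lfloor pn\rfloor$ of these cells and $s+1$ such indices in each. In each cell, call one index the *leader* and the other $s$ its *followers*.

**Step 3: the replacement.** Suppose that, for infinitely many $n$, fewer than $\beta n$ indices satisfy $v_i>\lambda_1f(X_i)$. We apply Lemma 11 along these $n$, with $\ell=H$.

Let $N$ consist of those indices and of all $i$ with $X_i\notin G$. For large $n$, it contains every $i$ with $\|X_i\|>M$, and $|N|\le2\beta n$. The set $P_0$ of required components has $|P_0|\le2\beta n+m/M\le3\beta n$.

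Call a cube *active* if at most half of its $m_Q$ indices belong to $P_0$. Obtain $P$ by adding to $P_0$ every $j\le m$ such that $X_j$ lies in an inactive cube. Then $|P|\le2|P_0|\le6\beta n\le m/2$.

In the mixture model, we first relabel the components so that every cube is active. This is possible because $\sum_{Q\in\mathcal Q}\lfloor m_Q/2\rfloor\ge m/3\ge|P_0|$.

For a leader $j$, let $\tilde\sigma_j$ be $b$ times the side of its cell. This is at least $r(X_j)$ because $s\ge k$, and it is less than $H$ for large $n$. For other indices, let $\tilde\sigma_j=\max\{bH,r(X_j)\}$. This equals $bH$ whenever $X_j$ lies in a cube of $\mathcal Q$.

**Step 4: exceptional points.** Let $I$ be the set of $i\notin N$ such that some cube adjacent to $X_i$ is active.

Suppose $i\notin N\cup I$, which can happen only in the leave-one-out model. Every $j\notin P$ has its center in an active cube, and so at distance at least $H$ from $X_i$. Lemma 11(b) gives $e_i\le1/\delta$. Such points lie in inactive cubes of $\mathcal Q$, so there are at most $2|P|/\alpha$ of them. Together with Lemma 11(a), this gives
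$$|I^c|\le\frac{14\beta n}\alpha,\qquad\frac1n\sum_{i\notin I}e_i\le\frac{28\delta}\alpha.\tag{9}$$

**Step 5: the cost at the remaining points.** Let $i\in I$, and let $Q$ be an active cube adjacent to $X_i$. At least half of the $m_Q$ indices of $Q$ lie outside $P$, and at most a quarter are leaders. By (7) and (8),
$$g(X_i)\ge\frac{m_Q\kappa}{4mH^d}\ge\frac{\kappa f(X_i)}{16},\qquad\text{so}\qquad t_i\le\frac{64}\kappa.\tag{10}$$

For a sharper bound, let $D$ consist of $P$, the leaders, and the indices $j\le m$ with $X_j\notin\bigcup\mathcal Q$. Then $|D|\le(p+7\beta)n$. Define
$$u_i=\frac1{mf(X_i)}\sum_{j\in D}K_{bH}(X_i-X_j).$$

Almost surely, the empirical measure of $X_1,\dots,X_m$ converges weakly to $\mu$. Likewise, the measure with mass $\mathbf 1_G(X_i)/(nf(X_i))$ at each $X_i$ converges weakly to Lebesgue measure on $G$. Apply (F4) to the translates of $K_{bH}$. With (8), it gives for large $n$
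$$g(X_i)\ge(1-2\beta-u_i)f(X_i)\quad(i\in I),\qquad\frac1n\sum_{i\in I}u_i\le\frac{2|D|}m\le\frac{2(p+7\beta)}\alpha.\tag{11}$$

If $\delta+u_i<1/8$, then (11) gives
$$t_i\le\frac{1+\delta}{1-3\delta-u_i}\le1+7(\delta+u_i).$$
Otherwise, (10) gives $t_i\le C_1(\delta+u_i)$. By Lemma 11(c),
$$e_i\le1+C_1(\delta+u_i)\qquad(i\in I).\tag{12}$$

**Step 6: the gain at the followers.** Let $i\in I$ be a follower whose leader $j$ is not in $P$, and let $Q$ be its cube. By (7), (8) and the choice of cells,
$$K_{\tilde\sigma_j}(X_i-X_j)\ge32nf_Q\ge16nf(X_i).$$
Lemma 11(d) and (10) give $e_i\le1/8+128\delta/\kappa$, which is at most $1/2$ for small $\delta$. This improves (12) by at least $1/2$.

There are at least $s\lfloor pn\rfloor-6s\beta n-14\beta n/\alpha$ such followers. Combining this count with (9), (11) and (12), we obtain
$$\frac1n\sum_ie_i\le1+\frac{2C_1p}\alpha-\frac{sp}2+C_2\delta+o(1)\le1-\frac{sp}4+C_2\delta+o(1).$$
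Here $C_2$ depends only on $\kappa,s,\alpha$. Neither $p$ nor $C_2$ depends on $\delta$ or $f$. Choosing $\delta$ with $C_2\delta<sp/8$ contradicts Lemma 11. ∎

### Proof of Theorem 3

Take $\beta$ and $\lambda_1$ from Proposition 2. Put $t=\beta/(8V)$ and $\rho_i=(t/(nf(X_i)))^{1/d}$. By Lebesgue differentiation and dominated convergence,
$$\mathbb P(R_1<\rho_1)\le\mathbb E\min\{1,n\mu(B(X_1,\rho_1))\}\to Vt=\beta/8 .$$
By (F3), the count $\#\{i:R_i<\rho_i\}$ has bounded differences. By (F1), it is almost surely at most $\beta n/4$ for large $n$.

By Lemma 8, the number of indices with $R_i\ge\rho_i$ and $z_i>(\lambda_1-1)f(X_i)/2$ is at most
$$\frac{2n\,\omega_1(\eta)}{(\lambda_1-1)t}.$$
Fix $\eta\le1/4$, independently of $f$, so that this is at most $\beta n/4$.

Remove both groups from the indices given by Proposition 2. At least $\beta n/2$ indices remain. Their balls $B_i=B(X_i,\eta\rho_i)$ are disjoint, and $q_n\ge\frac{1+\lambda_1}2f(X_i)$ on $B_i$. Hence
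$$\int_{B_i}q_n\ge\frac{1+\lambda_1}2\cdot\frac{V\eta^dt}n .$$

Lebesgue differentiation, Egorov's theorem and the strong law show that $n\mu(B_i)\to V\eta^dt$ uniformly over all but $\beta n/4$ indices. The theorem follows with $\lambda=(3+\lambda_1)/4$ and $c=\min\{\beta/4,V\eta^dt/2\}$. ∎

### Proof of Proposition 5

Define three scales by
$$h^d=k^{1/3}/n,\qquad\ell^d=k^{2/3}/n,\qquad H^d=(k/n)^{1/2}.$$
Then $h\le\ell\le H\to0$, $\;nh^d\to\infty$ and $\eta:=\sqrt d\,h/\ell\to0$. Let $f_n$ be the histogram with side $h$. By (F1) and (F2), almost surely,
$$\|f_n-f\|_1\to0,\qquad\Big\|\frac1m\sum_{j\le m}K_H(\cdot-X_j)-f\Big\|_1\to0.\tag{13}$$
Fix a realization satisfying (13) to which Lemma 11 applies.

**Step 1: few points have small $r$.** Choose a maximal $2\ell$-separated subset of $\{x:r(x)<\ell\}$. The open balls of radius $\ell$ around its points are disjoint, and each contains at least $k+1$ observations. So $\{r<\ell\}$ is covered by at most $n/k$ balls of radius $2\ell$.

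Let $E$ be the union of the histogram cubes that meet $\{r<\ell\}$. Its volume is $O(n\ell^d/k)=o(1)$. The fraction of observations in $E$ is $\int_Ef_n$, which tends to zero by (13).

**Step 2: few points have large $r$.** Consider a grid of cubes of diameter $H$. If $r(X_j)>H$, then the cube of $X_j$ contains at most $k$ observations. A fixed ball therefore contains $O(k/H^d)=o(n)$ such points. By tightness, there are $o(n)$ of them in total.

**Step 3: the replacement.** Apply Lemma 11 with $\delta=1/2$ and
$$N=\{i:X_i\in E\text{ or }\|X_i\|>M\}.$$
Let $P$ consist of the required components and of all $j\le m$ with $r(X_j)>H$. Let $\tilde\sigma_j=H$ for $j\notin P$.

Both $N$ and $P$ have size $o(n)$. Since $\liminf m/n>0$, (13) gives $\|g-f\|_1\to0$. By (3), part (b) of the lemma applies to every $i\notin N$. Thus
$$1-o(1)\le\frac1n\sum_{i\notin N}\Gamma(v_i,g(X_i)),\qquad\Gamma(u,w):=\frac{2u}{u+w},\tag{14}$$
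where $\Gamma(0,0):=2$. Bounded ratios of this type are a standard tool for maximum likelihood in convex models (van de Geer, 1993).

**Step 4: from the sample to the population.** Let $i\notin N$, and let $x$ lie in the histogram cube of $X_i$. Then $\|X_i-x\|\le\eta\ell$ and $r(x)\ge\ell$. By (3), (6) and $H\ge\ell$,
$$v_i\le q_n(X_i)\le q_n(x)+q_n^\eta(x),\qquad g(X_i)\ge(g(x)-g^\eta(x))_+ .$$
The function $\Gamma$ is nondecreasing in $u$ and nonincreasing in $w$. Averaging over each cube in (14) gives
$$1-o(1)\le\int f_n\,\Gamma\big(q_n+q_n^\eta,\,(g-g^\eta)_+\big).$$

Since $\Gamma\le2$, we may replace $f_n$ by $f$ at a cost of $o(1)$. By Lemma 8, $q_n^\eta/f\to0$ and $(g-g^\eta)_+/f\to1$ in $L^1(\mu)$. Also, $\Gamma$ is homogeneous of degree zero and uniformly continuous on $[0,\infty)\times[1/2,2]$. Therefore
$$1-o(1)\le\int\frac{2fq_n}{f+q_n}=1-\frac12\int\frac{(f-q_n)^2}{f+q_n}\le1-\frac14\|q_n-f\|_1^2 .$$
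The last step is the Cauchy–Schwarz inequality. ∎

### Proof of Proposition 6

Suppose that $k_n\ge an$ infinitely often, where $a>0$. Define $\rho$ by $2V\rho^d=a/2$, and take $f=f_t$ with $t\le\eta_0\rho$.

Every ball of radius $\rho$ has mass at most $a/2$. By the Glivenko–Cantelli theorem for balls, almost surely $r\ge\rho$ everywhere for all large $n$ in the subsequence. By (3) and Lemma 9, $\|q_n-f\|_1\ge1/4$ for those $n$. ∎

### Proof of Proposition 7

**Step 1: a component can serve only one scale.** For each $n$ there is $T_n\ge1$, depending only on $n$ and $K$, such that for all $\rho,\sigma>0$ and all $z$,
$$\sigma+\|z\|\ge\rho n^{-3}\ \text{ and }\ K_\sigma(z)\ge e^{-n^2}\rho^{-d}\quad\Longrightarrow\quad T_n^{-1}\le\sigma/\rho\le T_n.\tag{15}$$
The upper bound follows from $K_\sigma\le K(0)\sigma^{-d}$.

For the lower bound, either $\sigma\ge\rho/(2n^3)$ or $\|z\|\ge\rho/(2n^3)$. In the second case, $u=z/\sigma$ satisfies $\|u\|^dK(u)\ge e^{-n^2}(2n^3)^{-d}$. Since $\|u\|^dK(u)\to0$ at infinity, this bounds $\|u\|$ above, and hence $\sigma/\rho$ below.

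**Step 2: the density.** Define $\rho_0$ by $V\rho_0^d=1/16$, and fix $f_t$ with $t\le\eta_0\rho_0$. Put $p_l=2^{-l-4}$ for $l\ge1$. Choose $n_1<n_2<\cdots$ such that $m_{n_l}<p_ln_l/4$ and $p_ln_l\ge l$.

Let $U_{l,s}$ be the uniform density on $B(0,\rho_{l,s})$, where $\rho_{l,s}=n_l(2T_{n_l}^2)^s$. Define
$$f=\frac{15}{16}f_t+\sum_{l\ge1}\frac{p_l}{n_l}\sum_{s=1}^{n_l}U_{l,s}.$$
Then $\|f-f_t\|_1\le1/8$.

Let $q$ be a mixture with at most two components and total weight at most one. Apply Lemma 9, with $E$ the union of the balls of radius $\rho_0$ around its centers. This gives
$$\|q-f\|_1\ge1/8.\tag{16}$$

**Step 3: a poorly served observation.** Let $n=n_l$. Generate each observation by first choosing a piece of the mixture that defines $f$. As $l\to\infty$, each of the following holds with probability tending to one.

1. More than $m$ of the pieces $U_{l,s}$ are chosen. Indeed, their number has mean at least $np_l/2$. Its variance is at most its mean, because the occupancy indicators are negatively correlated.
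2. Every $X_i$ drawn from a piece $U_{l,s}$ has $R_i\ge\rho_{l,s}n^{-3}$. Given its piece and the other observations, each $i$ violates this with probability at most $n^{1-3d}\le n^{-2}$.
3. The unit cube contains more than $k$ observations.

Assume all three. By (4) and (15), each component can give a counted kernel value of at least $e^{-n^2}\rho_{l,s}^{-d}$ to an observation from $U_{l,s}$ for at most one $s$. There are more chosen pieces than components. Hence some $i$ and some $\rho\ge n$ satisfy
$$\|X_i\|\le\rho,\qquad v_i\le e^{-n^2}\rho^{-d}.\tag{17}$$

**Step 4: at most two moderate components.** Call component $j$ *moderate* if
$$\pi_j\ge n^{-2},\qquad n^{-2}\le\sigma_j\le n,\qquad\|c_j\|\le n.$$
Suppose that $j_1,j_2,j_3$ are distinct and moderate, labelled so that $j_3\ne i$. Keep their centers and replace their three weights by their average. Give them bandwidths $4n/\tau$, $4n/\tau$ and $2\rho/\tau$, respectively. The new parameter $\theta'$ is feasible for large $n$, by item 3.

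Let $j$ be moderate and let $\|c'\|\le n$. Then, for all $x$,
$$K_{4n/\tau}(x-c')\ge\frac12\Big(\frac\tau{4n^3}\Big)^dK_{\sigma_j}(x-c_j).$$
For $\|x-c'\|\le4n$, this follows from the definition of $\tau$. Otherwise it follows from $\|x-c_j\|\ge\|x-c'\|/2$ and monotonicity.

Every observation is counted with at least one of $j_1,j_2$. So every new score is at least $C^{-1}n^{-3d}$ times the old one, where $C$ depends only on $K$ and $d$. Moreover, component $j_3$ gives $v_i'\ge C^{-1}n^{-2}\rho^{-d}$. By (17),
$$\mathcal L(\theta')-\mathcal L(\theta)\ge n-O(\log n),$$
which contradicts (5). There are thus at most two moderate components.

**Step 5: the other components are negligible.** Write $q_n=q'+q''$, where $q'$ collects the moderate components. Each component of $q''$ belongs to one of three groups.

- Those with $\pi_j<n^{-2}$ have total mass at most $1/n$.
- Those with $\sigma_j>n$ or $\|c_j\|>n$ have total density at most $C_0(2/n)^d$ on $B(0,n/2)$, by (2).
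- Those with $\sigma_j<n^{-2}$ put all but $o(1)$ of their mass within distance $n^{-3/2}$ of their centers. That set has volume at most $Vn^{1-3d/2}=o(1)$.

It follows that $\int\min\{q'',f\}\to0$. Since $\int q'\le1$, (16) gives
$$\|q_n-f\|_1=2\int(f-q_n)_+\ge2\int(f-q')_+-o(1)\ge\|f-q'\|_1-o(1)\ge\frac18-o(1).$$
This holds with probability tending to one along $n=n_l$. ∎

### Proof of Theorem 4

Proposition 5 shows that (c) implies (a), and (a) clearly implies (b).

Assume (b). Proposition 6 gives $k_n/n\to0$, and Proposition 7 then gives $\liminf m_n/n>0$. If $k_n$ were bounded along a subsequence, Theorem 3 would contradict (b). Hence $k_n\to\infty$, and (c) holds. ∎
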